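# Feature Dropout Is Optimal: Solving the Viewmaker Game in Contrastive Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Which augmentations does an adversary choose for contrastive learning, and how much must an augmentation destroy before the encoder has to learn every feature? Viewmaker networks maximize the InfoNCE loss under a distortion budget, and have been observed to drop features in an all-or-nothing way. We solve this max–min game, over all augmentation policies, for inputs with many independent features. The distortion may be $\ell_1$, squared error or label flips. With batch size $m$, the value is $(1-1/B)\log m$, up to $1/B$ nats and an exponentially small term, where $B$ is the largest number of pairwise independent views that fit in the budget. For large batches, every near-optimal policy is bimodal. Under squared error it is optimal to keep one of $B$ blocks of features, so the budget sets the dropout rate. We then prove that label destruction is necessary for learning many tasks, and determine how much is needed. For every near-minimizer of the loss to learn all of many independent balanced binary tasks, views must flip a $(\sqrt2-1)/2\approx20.7\%$ fraction of the labels. If the encoder is evaluated on clean inputs, the fraction is $1/4$. Both thresholds are sharp.

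## 1 Introduction

Contrastive learning trains an encoder to match two augmented views of the same input. The usual advice is that views should preserve the downstream label (Tian et al., 2020). Tamkin, Glasgow, He and Goodman (2022) challenged this advice for encoders that must serve several tasks. They studied viewmaker networks (Tamkin et al., 2021), which learn augmentations adversarially under a distortion budget. The learned views either preserved an easy feature or wiped it out, and this *feature dropout* helped the encoder learn the other features.

Their theorem shows that, in a linear model, Gaussian noise on one feature improves one gradient step for another. It leaves three questions open. Why is the adversary bimodal, when it could spread its noise evenly? Does the budget set the dropout rate, as they suggest? Is destroying labels necessary, or only helpful? We answer all three without restricting the architecture of either player.

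We first show that **the value of the viewmaker game is a staircase in the budget**. Each step occurs when one more pairwise independent view becomes affordable. An optimal viewmaker computes $B$ pairwise independent parts of the input and shows one at random. The matching bound for the encoder comes from Turán's theorem: if no $B+1$ views can be nearly independent, then two random views are strongly dependent with probability about $1/B$ or more.

Next, we show that **near-optimal viewmakers must be bimodal**. Their views of an input fall into $B$ groups of about equal size. Views in the same group share an amount of information proportional to the number of features, and views in different groups share a bounded amount.

Finally, we find **the exact amount of label destruction that multi-task learning requires**. It coincides with the first step of the staircase. Below it, every augmentation admits an encoder with almost zero loss that reads only logarithmically many features. Above it, there is an augmentation under which every near-optimal encoder retains almost all of them.

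## 2 Data Model and Setting

**Data.** An input $X=(X_1,\dots,X_K)$ has $K$ independent features. Each takes values in a standard Borel space $\mathcal X$ and has an atomless law $P_k$. The laws may differ.

**Distortion.** Let $d:\mathcal X^2\to[0,1]$ be measurable, with $d(x,x)=0$. We assume that for every $\gamma>0$, the space $\mathcal X$ has a finite measurable partition into *cells* such that $d$ varies by at most $\gamma$ on each product of two cells. This holds for any continuous distortion on a compact metric space, such as normalized $\ell_1$ or squared error on image patches. It also holds for the *label distortion* $\mathbf 1\{y(x)\ne y(v)\}$, where $y$ is a binary label. For whole inputs we write $d(x,v)=\frac1K\sum_k d(x_k,v_k)$.

**Viewmakers.** A viewmaker $A$ is any Markov kernel from inputs to views in $\mathcal X^K$. It has *budget* $\epsilon$ if $d(X,V)\le\epsilon$ almost surely. Let $\pi$ be the law of one view, and $Q$ the law of two views drawn independently given the same input. The information shared by a pair of views is
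$$\iota(v,w)=\log\frac{dQ}{d(\pi\otimes\pi)}(v,w),$$
with $\iota=+\infty$ on the singular part of $Q$.

**Training.** Draw $(V,W_1)\sim Q$ and independent negatives $W_2,\dots,W_m\sim\pi$, where $m\ge2$. A *score* is a bounded measurable function $s(v,w)$. Its InfoNCE loss is
$$\mathcal L(s;A)=-\mathbb E\log\frac{e^{s(V,W_1)}}{\sum_{j=1}^m e^{s(V,W_j)}}.$$
Let $\mathcal L^*(A)=\inf_s\mathcal L(s;A)$. The *excess* of $s$ is $\mathcal L(s;A)-\mathcal L^*(A)$.

A score is *based on* a representation $f$ if it depends only on $(f(v),f(w))$. An *encoder* is a vector-valued $f$ with score $\langle f(v),f(w)\rangle$. The viewmaker game has value
$$\operatorname{Val}(\epsilon)=\sup\{\mathcal L^*(A):A\text{ has budget }\epsilon\}.$$

**Thresholds.** For a single feature with law $P$, let
$$e_B(P)=\inf\ \frac1B\sum_{b=1}^B\mathbb E\,d(X,V^b).$$
The infimum is over all joint laws with $X\sim P$ in which $V^1,\dots,V^B$ are **pairwise independent**. Put $\epsilon_B=\frac1K\sum_k e_B(P_k)$. Then $0=\epsilon_1\le\epsilon_2\le\cdots$.

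## 3 Optimal Viewmakers Keep One of $B$ Independent Parts

### 3.1 Main Result

**Theorem 3.1 (Value of the viewmaker game).** *Fix $d$, $B\ge1$ and $\gamma>0$. There are $c,C>0$, depending only on these, such that the following hold for all $K$, $m$ and $P_1,\dots,P_K$.*

*(a) Let $A$ be any viewmaker with $\Pr[d(X,V)>\epsilon_{B+1}-\gamma]\le\zeta$. For every $n\le K$, some encoder that reads only $n$ features has loss at most*
$$(1-1/B+2\zeta)\log m+Cme^{-cn}.$$

*(b) Some viewmaker with budget $\epsilon_B+\gamma$ has*
$$\mathcal L^*(A)\ge(1-1/B)\log m-1/B-Cme^{-cK}.$$
*The term $-1/B$ can be omitted if each $e_B(P_k)$ can be approached with identically distributed $V^1,\dots,V^B$.*

*Consequently, for $\epsilon_B+\gamma\le\epsilon\le\epsilon_{B+1}-\gamma$,*
$$-\frac1B-Cme^{-cK}\le\operatorname{Val}(\epsilon)-\Big(1-\frac1B\Big)\log m\le Cme^{-cK}.$$

The bounds remain informative for batches that are exponentially large in $K$. They hold whether the inner player uses arbitrary scores or only encoders. The viewmaker in (b) computes $B$ pairwise independent functions of the input and outputs one at random. On an exponentially rare set of inputs, where this would exceed the budget, it returns the input unchanged.

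**Proposition 3.2 (Two staircases).**

*(a) Let $\mathcal X$ be a compact convex Euclidean set of diameter at most one, and let $d(x,v)=\|x-v\|^2$. Then $\epsilon_B=(1-1/B)\sigma^2$, where $\sigma^2=\frac1K\sum_k\mathbb E\|X_k-\mathbb EX_k\|^2$. The viewmaker in Theorem 3.1(b) may be taken to split the features into $B$ blocks, keep a random block, and replace all other features by their means.*

*(b) For the label distortion with balanced labels, $\epsilon_2=(\sqrt2-1)/2<\epsilon_3$. The value $\epsilon_2$ is attained by identically distributed views.*

Under squared error, then, the optimal policy is literally feature dropout. For $\epsilon<\sigma^2$ away from the steps, it keeps a fraction
$$1\Big/\Big\lfloor\frac{\sigma^2}{\sigma^2-\epsilon}\Big\rfloor$$
of the features. For other distortions, the parts need not be blocks of features. For labels with $B=2$, each label is written as the AND of two independent bits.

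Evenly spread noise does as badly as possible. Suppose that i.i.d. features pass independently through a fixed channel whose output is not independent of its input. Then some bounded centered function $g$ has $\mathbb E\,g(V_k)g(W_k)=\operatorname{Var}(\mathbb E[g(V_k)\mid X_k])>0$ on positive pairs. Thresholding $\sum_k g(v_k)g(w_k)$ gives loss $O(me^{-cK})$, by Hoeffding's inequality and Lemma A.4. This holds however strong the fixed noise is.

### 3.2 Bimodality Is Forced

**Theorem 3.3 (Structure of near-optimal viewmakers).** *Fix $d$, $B$ and $\gamma>0$. There are $c,C>0$ such that the following holds for all large $K$. Let $m\le e^{cK}$ and $0<t\le\log m$. Let $A$ have budget $\epsilon_{B+1}-\gamma$, and suppose $\mathcal L^*(A)\ge(1-1/B)\log m-g$ with $g\ge0$. Then*
$$Q(\iota\ge cK)\ge\frac1B-4e^{-cK},\qquad Q(\iota>t)\le\frac1B+\frac{g+2}{t}.$$

*Moreover, $M\ge2$ independent views of one input can be split into $B$ groups, with proportions $w_1,\dots,w_B$, as follows. Call a pair of views exceptional if it lies within a group and has $\iota<cK$, or lies across groups and has $\iota>t$. Then*
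$$\mathbb E\Big[\text{fraction of exceptional pairs}+\sum_b(w_b-1/B)^2\Big]\le C\Big(\frac{g+2}{t}+\frac1M+M^{B+1}e^{-cK}\Big).$$

For large batches, almost no pairs share an intermediate amount of information. Tamkin et al. (2022) observed bimodality in the survival of one label. Theorem 3.3 shows that optimality forces it in the information shared by a pair of views.

### 3.3 Dependent Features

Under squared error, the upper bound needs only high effective dimension.

**Theorem 3.4 (Masking is optimal for dependent data).** *Consider a sequence of centered random vectors $X$ with $\mathbb E\|X\|^2=1$, $\|\operatorname{Cov}X\|_{\rm op}\to0$ and $\mathbb E\big|\|X\|^2-1\big|\to0$. Fix $m$, $B$ and $\epsilon\in(1-\frac1B,1-\frac1{B+1})$, and impose the budget $\|V-X\|^2\le\epsilon$. Then*
$$\operatorname{Val}(\epsilon)\le(1-1/B)\log m+o(1).$$
*Suppose also that $X$ has $B$ pairwise independent blocks of coordinates, each with squared norm tending to $1/B$ in probability. Then masking everything but one random block, whenever the budget allows, gives $\mathcal L^*\ge(1-1/B)\log m-1/B-o(1)$.*

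After normalization, this covers the Gaussian data of Tamkin et al. (2022). It also covers stationary images with finite variance and a finite range of dependence, where the blocks can be $B$ separated crops.

## 4 Learning Every Feature Requires Destroying Labels

In this section each feature defines a downstream task with a balanced label $Y_k=y(X_k)\in\{0,1\}$. An example is the sign of a Gaussian projection, as in Tamkin et al. (2022). We use the label distortion, so $d(X,V)$ is the fraction of labels that a view flips. Errors are averaged over the $K$ tasks.

Fix $m$. A sequence of viewmakers, indexed by $K$, has *flip rate at most $\epsilon$* if $\Pr[d(X,V)>\epsilon]\to0$. It *forces all features* if for every $\eta>0$ there are $\delta>0$ and $M$ such that the following holds for all large $K$. Whenever a score based on $f$ has excess at most $\delta$, the labels of $X$ can be predicted with error at most $\eta$ from the values of $f$ on $M$ random views of $X$. It forces all features *on clean inputs* if the prediction can instead be made from $f(X)$.

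**Theorem 4.1 (Sharp thresholds for label destruction).** *The infimum of the flip rates that force all features is $(\sqrt2-1)/2$. On clean inputs it is $1/4$. More precisely, let $\gamma>0$, $n\le K$ and $\xi=\sqrt\delta+e^{-K/2}$. In (b) and (d), $K$ exceeds an absolute constant and $C$ is absolute.*

*(a) If $\Pr[d(X,V)>\epsilon_2-\gamma]\le\zeta$, some encoder that reads only $n$ labels has loss at most $2\zeta\log m+C_\gamma me^{-c_\gamma n}$. Any prediction from its values on $M$ views has error at least $\frac12-\sqrt{Mn/K}$.*

*(b) There is a viewmaker with $\Pr[d(X,V)>\epsilon_2+\gamma]\le e^{-2\gamma^2K}$ for which excess at most $\delta$ guarantees error at most $CM\xi+2^{1-M}$ from $M$ views.*

*(c) If $\Pr[d(X,V)>\frac14-\gamma]\le\zeta$, there is a representation $f$ such that the infimum of the excess over scores based on $f$ is at most $3\sqrt{m\zeta}+3me^{-\gamma^2n/2}$. Any prediction from $f(X)$ has error at least $\frac12-\frac nK-e^{-\gamma^2n}$.*

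*(d) There is a viewmaker with $\Pr[d(X,V)>\frac14+\gamma]\le e^{-2\gamma^2K}$ for which excess at most $\delta$ guarantees error at most $C\xi$ from $f(X)$.*

*Suppose that in (b) or (d) the score is that of an encoder with $\mathbb E_{\pi\otimes\pi}\langle f(V),f(W)\rangle^4\le\Lambda^4$, where $\Lambda\ge1$. Then linear classifiers achieve error at most $C\Lambda^2\sqrt\xi$. They act on $\mathbb E[f(V)\mid X]$ in (b) and on $f(X)$ in (d). In both cases, encoders with $\Lambda=O(1)$ and $\delta=O(m/\sqrt K)$ exist.*

Below the threshold, $O(\log(m/\delta))$ features bring the loss down to $\delta$, however many tasks there are. Above it, the tolerance $\delta$ depends on neither $K$ nor $m$. Part (a) also shows that strong label destruction cannot be too rare. Up to an exponentially small term, the optimal loss is at most $2\log m$ times the frequency of views that flip more than an $\epsilon_2-\gamma$ fraction of the labels.

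**A perfect adversary goes too far.** Take $\epsilon\in(\epsilon_2,\epsilon_3)$ and fix $m$. By Theorem 3.1 and Proposition 3.2(b), the value tends to $\frac12\log m$. Against viewmakers that attain this limit, the $n$-feature encoder of Theorem 3.1(a) has excess at most $Cme^{-cn}+o(1)$. So they do not force all features. The viewmaker in Theorem 4.1(b) uses the same two-part construction, but leaves a correlation of $K^{-1/2}$ between the parts in every feature. This small change forces all features.

## 5 Related work

**Understanding augmentations.** Tian et al. (2020) characterize good views for one known task. The guarantees of HaoChen et al. (2021) and Lin and Mei (2025) contain an error term that grows when augmentations change the label. Theorem 4.1 shows that, with many independent tasks, any guarantee based only on a fixed excess loss needs views that change a constant fraction of the labels. Zhai et al. (2024) study the averaged encoder $\mathbb E[f(V)\mid X]$, and find that block masking has lower augmentation complexity than independent masking. We optimize over all policies. Gilligan-Lee et al. (2026) bound how partially preserved factors can be encoded at a given alignment.

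**Feature suppression and adversarial views.** Chen et al. (2021) showed experimentally that a few shared bits can disable contrastive learning, and related this to saturation of the loss. Robinson et al. (2021), Saunshi et al. (2022) and Xue et al. (2023) construct minimizers that miss features, for particular classes of augmentations or models. Our negative results use the same saturation mechanism. They apply to every policy under a budget, and come with matching constructions. Adversarial views were developed by Ho and Vasconcelos (2020) and Tamkin et al. (2021). We know of no earlier solution of the max–min game.

**Multiple descriptions and extremal graphs.** The constant $(\sqrt2-1)/2$ and the AND construction are known from two-description source coding without excess rate (Berger and Zhang, 1983). Lemma A.1 iterates the wringing technique of Ahlswede (1985) so that it controls all pairs at once. Conditioning on a rare event to obtain an exponential bound is a standard change of measure (Tyagi and Watanabe, 2020). Applying Turán's theorem to independent samples goes back to Katona (1969).

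## 6 Discussion and Conclusion

Feature dropout is the optimal strategy of a budgeted adversary, and the budget determines the number of independent parts among which it chooses. Label destruction is necessary for forcing many features, and its threshold is the budget at which the adversary first has any effect. An exact optimum of the game can still leave the encoder with almost nothing to learn. This suggests training viewmakers toward a loss slightly below the maximum.

These results have limitations. They concern the population loss and unrestricted players, so they do not describe training dynamics or the inductive bias that may help at small budgets. Outside Theorem 3.4, the features are independent. The constants in Theorems 3.1 and 3.3 are not explicit. The viewmakers in Theorem 4.1(b) and (d) use the $K$ labelling functions: they establish sharpness, and are not proposed as unsupervised algorithms.

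## Appendix A: Full proofs

### A.1 Notation

Logarithms are natural. The constants $c,C$ may change from line to line. To *round* a feature is to replace it by a fixed representative of its cell.

Shuffle the $m$ candidates uniformly. Let $J$ be the position of the positive, and let $\mathcal B$ denote the anchor $V$ together with the shuffled candidates.

### A.2 Preliminaries

The loss is the cross-entropy of the softmax as a prediction of $J$. The posterior of $J$ is the softmax of $\iota$, and truncations of $\iota$ approach its loss. This gives the standard identities
$$\mathcal L^*(A)=H(J\mid\mathcal B),\qquad\inf_{s\text{ based on }f}\mathcal L(s;A)=H(J\mid f(\mathcal B)).\tag{1}$$
The binary entropy $h$ satisfies $h(p)\le2\sqrt p$, so
$$h(p)+p\log m\le2\sqrt{mp}.\tag{2}$$

We use Hoeffding's (1963) inequality, including its version for sampling without replacement. We also use the following result.

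**Turán (1941) and Füredi (2015).** *A graph on $M$ vertices with no clique of size $B+1$ has $(1-1/B)M^2/2-\tau$ edges for some $\tau\ge0$. It can be made $B$-partite by deleting at most $\tau$ edges.*

### A.3 Approach and Lemmas

**Intuition.** Suppose that $B+1$ views are within budget and pairwise nearly independent. Conditioning on a few of their coordinates makes them nearly pairwise independent *feature by feature*, while barely changing the law of the input. This contradicts the definition of $\epsilon_{B+1}$. So the graph of nearly independent pairs rarely contains a $(B+1)$-clique, and Turán's theorem bounds its density. The encoder matches all remaining pairs.

**Lemma A.1 (Simultaneous wringing).** *For all $q,N\ge2$ and $\eta>0$ there is $C_1$ with the following property. Let $V^1,\dots,V^N\in[q]^n$ be random, with $I(V^a;V^b)\le\sigma$ for all $a\ne b$. Then there is $T\subseteq[n]$ such that $Z_T=(V^a_k)_{a\le N,\,k\in T}$ satisfies*
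$$H(Z_T)\le C_1\sigma,\qquad\frac1n\sum_kI(V_k^a;V_k^b\mid Z_T)\le\eta\quad\text{for all }a\ne b.$$

**Lemma A.2 (Nearly independent views exceed the budget).** *For all $d$, $N\ge2$ and $\gamma>0$ there is $c_0>0$ with the following property. Let $X$ have $n$ independent features with laws $P_k$, and let $\bar e=\frac1n\sum_ke_N(P_k)$. Let $V^1,\dots,V^N\in\mathcal X^n$ be jointly distributed with $X$ in any way such that all pairs $(V^a,V^b)$, $a\ne b$, have the same law $Q$. Define $\iota$ from $Q$. Then*
$$\Pr\big[d(X,V^a)\le\bar e-\gamma\text{ for all }a,\text{ and }\iota(V^a,V^b)<c_0n\text{ for all }a\ne b\big]\le e^{-c_0n}.$$

**Lemma A.3 (Turán's theorem for views).** *Let $V^1,V^2,\dots$ be i.i.d. given $X$. Join $a$ and $b$ according to a symmetric measurable rule depending on $(X,V^a,V^b)$. If $1,\dots,B+1$ form a clique with probability at most $\beta>0$, then $1$ and $2$ are joined with probability at most $1-1/B+4\beta^{1/(B+2)}$.*

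**Lemma A.4 (From tests to encoders).** *Let $F$ be a symmetric set of pairs with $Q(F^c)\le a$ and $(\pi\otimes\pi)(F)\le\beta\le1$. For every $\lambda>0$, some score has loss at most*
$$a\log m+me^{-\lambda}+2m\lambda\sqrt\beta.$$
*If $F$ depends on the views only through a map $\psi$ with finite range, the score may be taken to be that of an encoder depending only on $\psi(v)$.*

The last lemma concerns the viewmakers of Theorem 4.1. Let $\rho=K^{-1/2}$ and $p\in[\frac12,\frac1{\sqrt2}]$. Let $\mu$ be the Bernoulli$(p)$ law, and put $\chi(u)=(u-p)/\sqrt{p(1-p)}$. Define a law on two bits by
$$\nu(u,w)=\mu(u)\mu(w)\big(1+\rho\chi(u)\chi(w)\big).$$
Take any triple of bits $(Y,U^1,U^2)$ with $Y$ uniform and $(U^1,U^2)\sim\nu$. Since $P_k$ is atomless, there are functions $U_k^1,U_k^2$ of $X_k$ such that $(Y_k,U_k^1,U_k^2)$ has this law.

The associated *two-mode viewmaker* picks a mode $b\in\{1,2\}$ uniformly. It then draws each $V_k$ afresh from $P_k(\cdot\mid y=U_k^b)$.

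**Lemma A.5 (Near-optimal scores decode the view).** *Consider a two-mode viewmaker, with $K$ larger than an absolute constant. Let a score based on $f$ have excess at most $\delta$, and put $\xi=\sqrt\delta+e^{-K/2}$. Write $u_k=y(V_k)$.*

*(i) The bits $u_k$ can be predicted from $f(V)$ with average error at most $C\xi$.*

*(ii) If the score is that of an encoder satisfying the moment condition of Theorem 4.1, there are affine functions $\ell_k$ with*
$$\frac1K\sum_k\mathbb E\big(\ell_k(f(V))-\chi(u_k)\big)^2\le C\Lambda^2\sqrt\xi.$$

*(iii) The encoder $f(V)=\sqrt\rho\,(\chi(u_k))_{k\le K}$ has $\Lambda=O(1)$ and excess $O(m\rho)$.*

### A.4 Proofs of Theorems

**Proof of Theorem 3.1(a).** Put $N=B+1$, and let $\hat v$ be a rounding of $v$ that changes distortions by at most $\gamma/4$. For $S\subseteq[K]$ of size $n$, call a view $v$ of $x$ *good* if
$$\frac1n\sum_{k\in S}\big(d(x_k,\hat v_k)-e_N(P_k)\big)\le-\gamma/2.$$
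If $d(x,v)\le\epsilon_N-\gamma$, the same average over all $K$ features is at most $-3\gamma/4$. By Hoeffding's inequality, such a view fails to be good for a uniformly random $S$ with probability at most $e^{-n\gamma^2/32}$. We can therefore fix $S$ such that
$$\Pr[V\text{ is not good}]\le\zeta+e^{-n\gamma^2/32}.$$

Let $\iota_S$ be the shared information of the restricted, rounded views $\hat V_S$. Apply Lemma A.2 to these views and $X_S$, with $\gamma/2$ in place of $\gamma$. Set $F=\{\iota_S\ge c_0n\}$, so that $(\pi\otimes\pi)(F)\le e^{-c_0n}$.

Join two views if both are good and their pair is outside $F$. By Lemma A.2, $B+1$ views form a clique with probability at most $e^{-c_0n}$. Lemma A.3 then gives
$$Q(F^c)\le1-1/B+4e^{-c_0n/(B+2)}+2\zeta+2e^{-n\gamma^2/32}.$$
Lemma A.4, with $\psi(v)=\hat v_S$ and $\lambda=n$, completes the proof. ∎

**Proof of Theorem 3.1(b).** For $B=1$, use the identity map. Assume $B\ge2$.

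*Deterministic parts.* For each $k$, choose a joint law $(X_k,V^1,\dots,V^B)$ within $\gamma/4$ of the infimum $e_B(P_k)$. Take cells on whose products $d$ varies by at most $\gamma/4$. Since $P_k$ is atomless, each cell can be divided into finitely many pieces of prescribed masses. Hence there are maps $\phi_k^1,\dots,\phi_k^B$, with values among the representatives, such that the cells of $(X_k,\phi_k^1(X_k),\dots,\phi_k^B(X_k))$ have the same joint law as the cells of $(X_k,V^1,\dots,V^B)$. The variables $\phi_k^b(X_k)$ are pairwise independent, and their average distortion is at most $e_B(P_k)+\gamma/2$.

Shift the indices $b$ cyclically by an independent uniform amount for each $k$, and write $\phi^b(X)=(\phi_k^b(X_k))_k$. Apply Hoeffding's inequality jointly to the shifts and to $X$. It shows that the shifts can be fixed so that
$$\Pr\big[\max_bd(X,\phi^b(X))>\epsilon_B+\gamma\big]\le\beta:=Be^{-K\gamma^2/2}.$$
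The vectors $\phi^b(X)$ are pairwise independent, because the features are independent.

*The loss.* First consider the viewmaker that outputs $\phi^b(X)$ for a uniform mode $b$, and call its batch $\mathcal B_0$. Reveal the modes of all views, and whether the positive has the same mode as the anchor. With probability $\theta=1-1/B$ it does not. On that event, all $m+1$ views are independent given their modes. So $J$ is uniform among the candidates whose mode differs from the anchor's. Their number is distributed as $1+Z$, with $Z\sim\operatorname{Bin}(m-1,\theta)$.

Since $\mathbb E[1/(1+Z)]\le1/(m\theta)$, Jensen's inequality gives
$$H(J\mid\mathcal B_0)\ge\theta\,\mathbb E\log(1+Z)\ge\theta\log(m\theta)\ge\theta\log m-1/B.\tag{3}$$
If the $V^b$ are identically distributed, so are the $\phi^b(X)$. In that case reveal only whether the anchor and the positive have the same mode. When they do not, all views are i.i.d., and the bound improves to $\theta\log m$.

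*The budget.* Modify the viewmaker to return $X$ whenever some mode would exceed the budget. The new batch $\mathcal B$ equals $\mathcal B_0$ outside an event $E$ of probability $p\le m\beta$. By (2),
$$H(J\mid\mathcal B)\ge H(J\mid\mathcal B_0,\mathbf 1_E)-p\log m\ge H(J\mid\mathcal B_0)-h(p)-p\log m\ge H(J\mid\mathcal B_0)-2m\sqrt\beta.\tag{4}$$
Now apply (1). ∎

**Proof of Proposition 3.2.** (a) We use the identity
$$\sum_{b=1}^B\|z_b-x\|^2=\Big\|\sum_bz_b-x\Big\|^2+(B-1)\|x\|^2-\sum_{a\ne b}\langle z_a,z_b\rangle.\tag{5}$$
Centering $X_k$ and the $V^b$ can only reduce their mean squared distances. After centering, pairwise independence makes the last sum vanish in expectation. So $e_B(P_k)\ge(1-1/B)\mathbb E\|X_k-\mathbb EX_k\|^2$.

Equality holds for $V^1=X_k$ and $V^2=\dots=V^B=\mathbb EX_k$. These views are already functions of $X_k$, so the preceding proof applies without rounding. Its cyclic shifts assign each feature to one of $B$ blocks.

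(b) Only the labels matter. Let $U,W$ be independent bits, and put $s=\Pr[U=W=1]$ and $t=\Pr[U=W=0]$. Cauchy–Schwarz gives $\sqrt s+\sqrt t\le1$. For a uniform bit $Y$,
$$\Pr[U\ne Y]+\Pr[W\ne Y]\ge1-s-t+2(s-\tfrac12)_++2(t-\tfrac12)_+=|s-\tfrac12|+|t-\tfrac12|.$$
If one of $s,t$ is at least $\frac12$, the other is at most $\frac32-\sqrt2$. Otherwise $s+t\le2-\sqrt2$, by convexity. In both cases the right side is at least $\sqrt2-1$. Equality holds when $U,W$ are Bernoulli$(1/\sqrt2)$ and $Y=UW$.

For $B$ views, encode the labels as $\pm1$. The sum of the views has variance at most $B$, so its covariance with $Y$ is at most $\sqrt B$. Hence $\epsilon_B\ge\frac12-\frac1{2\sqrt B}$, and $\epsilon_3>0.211>\epsilon_2$. ∎

**Proof of Theorem 3.3.** Apply Lemma A.2 with $n=K$ and $N=B+1$, and put $c=c_0/(B+2)$. Join two views if $\iota<cK$. Then $B+1$ views form a clique with probability at most $e^{-c_0K}$. Lemma A.3 gives
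$$q_1:=Q(\iota\ge cK)\ge1/B-4e^{-cK}.$$

Consider the score $s=\log(1+\min(e^\iota,m))$. For almost every anchor $v$ we have $\mathbb E_\pi e^{s(v,W)}\le2$. Let $\bar\iota$ be $\iota$ clipped to $[0,\log m]$. By Jensen's inequality over the negatives,
$$\mathcal L^*(A)\le\mathbb E_Q\log(1+2me^{-s})\le\log(3m)-\mathbb E_Q\bar\iota.$$
Put $q_2=Q(t<\iota<cK)$. Then $\mathbb E_Q\bar\iota\ge q_1\log m+q_2t$. The assumed lower bound on $\mathcal L^*(A)$ gives, for large $K$,
$$(q_1-1/B+4e^{-cK})\log m+q_2t\le g+\log3+4cKe^{-cK}\le g+2.$$
Both terms on the left are nonnegative, and $t\le\log m$. With $\eta=(g+2)/t$, we obtain $q_2\le\eta$ and $q_1+q_2\le1/B+\eta$. This proves the first assertion.

Now form the graph on $M$ views. It contains a $(B+1)$-clique with probability at most $M^{B+1}e^{-cK}$, and on that event we choose the groups arbitrarily. Otherwise it has $(1-1/B)M^2/2-\tau$ edges, with $\tau\ge0$. Its expected number of edges is at least $\binom M2(1-1/B-\eta)$. Therefore
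$$\mathbb E[\tau;\ \text{no clique}]\le\frac{M^2}2\Big(\eta+\frac1M+M^{B+1}e^{-cK}\Big).$$

Füredi's theorem provides $B$ groups with at most $\tau$ edges inside them. So at least $(1-1/B)M^2/2-2\tau$ edges run across groups. The number of pairs across groups is
$$\frac{M^2}2\Big(1-\frac1B-\sum_b(w_b-1/B)^2\Big).$$
It follows that at most $2\tau$ of these pairs are not edges, and that $\sum_b(w_b-1/B)^2\le4\tau/M^2$. Every exceptional pair is an edge inside a group, a non-edge across groups, or a pair with $t<\iota<cK$. Taking expectations proves the second assertion. ∎

**Proof of Theorem 3.4.** Put $\kappa=\|\operatorname{Cov}X\|_{\rm op}$. For any viewmaker, $\Sigma=\mathbb EVV^\top$ has trace at most $4$. Let $\Pi$ project onto the eigenvectors of $\Sigma$ with eigenvalue at most $\sqrt\kappa$. Its kernel has dimension at most $4/\sqrt\kappa$. So $\mathbb E\|X-\Pi X\|^2\le4\sqrt\kappa$, and $\|\Pi X\|^2\to1$ in probability, uniformly over viewmakers.

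Let $F=\{\langle\Pi v,\Pi w\rangle>\kappa^{1/8}\}$. Under $\pi\otimes\pi$, this inner product has second moment $\operatorname{tr}(\Pi\Sigma\Pi)^2\le4\sqrt\kappa$. Hence $(\pi\otimes\pi)(F)\le4\kappa^{1/4}$.

If no pair among $B+1$ views lies in $F$, then (5), applied to their projections, gives
$$(B+1)\epsilon\ge B\|\Pi X\|^2-B(B+1)\kappa^{1/8}.$$
Since $\epsilon<B/(B+1)$, this event has probability $o(1)$. Lemma A.3 gives $Q(F^c)\le1-1/B+o(1)$. Lemma A.4, with $\lambda=\log(1/\kappa)$, proves the upper bound.

For the lower bound, the $B$ masked inputs are pairwise independent. Each has squared distance $1-1/B+o(1)<\epsilon$ from $X$, with probability tending to one. Now (3) and (4) apply. ∎

**Proof of Theorem 4.1.** (a) Apply Theorem 3.1(a) with $B=1$, using the two label classes as cells. The values of the encoder on $M$ views have entropy at most $Mn\log2$. The labels are independent, so their mutual informations with these values sum to at most $Mn\log2$. Pinsker's and Jensen's inequalities give the error bound.

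(b) Choose $p\in[\frac12,\frac1{\sqrt2}]$ with $p^2+\rho p(1-p)=\frac12$. Use the two-mode viewmaker with $Y=U^1U^2$. In each mode, labels flip independently with probability $p-\frac12\le\epsilon_2$, so Hoeffding's inequality gives the budget bound.

Decode each of the $M$ views by Lemma A.5(i), and take the AND of the decoded bits for each task. The result is correct if those bits are correct and both modes occur. This gives error at most $CM\xi+2^{1-M}$.

For linear classifiers, apply Jensen's inequality to Lemma A.5(ii). It shows that $\ell_k(\mathbb E[f(V)\mid X])$ approximates $\chi((U_k^1+U_k^2)/2)$ with average squared error at most $C\Lambda^2\sqrt\xi$. The target equals $\chi(1)$ when $Y_k=1$, and is at most $\chi(\frac12)\le\chi(1)-1$ otherwise. Threshold at $\chi(\frac34)$.

(c) For $S\subseteq[K]$ of size $n$, call two views *close* if their labels differ on at most $(\frac12-\gamma)n$ features of $S$. A positive pair differs in at most $(\frac12-2\gamma)K$ labels, except with probability $2\zeta$. By Hoeffding's inequality, we can fix $S$ so that a positive pair fails to be close with probability at most $2\zeta+e^{-2\gamma^2n}$.

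Let
$$G=\{v:\ \pi(w\text{ is close to }v)\le e^{-\gamma^2n}\}.$$
A clean input is close to an independent view with probability at most $e^{-2\gamma^2n}$. By Markov's inequality, $\Pr[X\notin G]\le e^{-\gamma^2n}$. Let $f(v)$ record whether $v\in G$, together with the labels of $v$ on $S$ if $v\in G$, and all of $v$ otherwise. The labels outside $S$ are independent of those in $S$, which gives the error bound.

To bound the excess, put $T=J$ if the anchor or the positive lies in $G$, and $T=0$ otherwise. From $f(\mathcal B)$, guess $T$ as the first candidate that is close to the anchor and such that at least one of the two lies in $G$. Guess $0$ if there is none. A negative qualifies with probability at most $2e^{-\gamma^2n}$. So the guess is wrong with probability $p\le2\zeta+2me^{-\gamma^2n}$. By Fano's inequality and (2), $H(T\mid f(\mathcal B))\le2\sqrt{mp}$.

When $T=0$, the map $f$ discards information only about negatives in $G$. Given their $f$-values, these negatives are independent of $J$ and of the rest of the batch. When $T\ne0$, the index $J$ is known. Thus $H(J\mid f(\mathcal B),T)=H(J\mid\mathcal B,T)$, and
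$$H(J\mid f(\mathcal B))\le H(J\mid\mathcal B)+2\sqrt{mp}.$$
Now apply (1).

(d) Use the two-mode viewmaker with $p=\frac12$, and let $Y$ be $U^1$ or $U^2$ according to a fair coin. In each mode, labels flip independently with probability $(1-\rho)/4$. A view has exactly the law of a clean input. So Lemma A.5(i) and (ii) apply directly to $f(X)$.

Lemma A.5(iii) supplies the encoders in the last sentence of the theorem. Finally, taking $n$ to be a large constant in (a) and (c) rules out forcing below the two thresholds. Parts (b) and (d) give forcing above them. ∎

### A.5 Proofs of Lemmas

**Proof of Lemma A.1.** Define
$$\Phi(T)=\frac1n\sum_{k,a}H(V_k^a\mid Z_T)\in[0,N\log q],\qquad\sigma_T=\sigma+|T|N\log q.$$
Start with $T=\emptyset$. Suppose some pair $(a,b)$ violates the desired average bound. We have
$$I(V^a;V^b\mid Z_T)\le\sigma+H(Z_T)\le\sigma_T.$$

Build a set $T'$ greedily, starting from $\emptyset$. Write $Z'=(V_k^a,V_k^b)_{k\in T'}$, and add an index $k$ whenever $I(V_k^a;V_k^b\mid Z_T,Z')>\eta/2$. By the chain rule,
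$$I(V^a;V^b\mid Z_T,Z')\ge I(V_k^a;V_k^b\mid Z_T,Z')+I(V^a;V^b\mid Z_T,Z',V_k^a,V_k^b).$$
Each addition thus lowers the left side by more than $\eta/2$, so the process stops with $|T'|\le2\sigma_T/\eta$. At that point, every $k$ satisfies
$$I(V_k^a;V_k^b\mid Z_T)\le I(V_k^a;Z'\mid Z_T)+\eta/2.$$
Averaging over $k$ gives $\Phi(T)-\Phi(T\cup T')>\eta/2$.

Replace $T$ by $T\cup T'$ and repeat. There are at most $2N\log q/\eta$ rounds, and each multiplies $\sigma_T$ by at most $1+2N\log q/\eta$. At the end, no pair violates the bound, and $H(Z_T)\le\sigma_T\le C_1\sigma$. ∎

**Proof of Lemma A.2.** Fix a rounding to at most $q$ representatives that changes distortions by at most $\gamma/4$. On the compact set of laws on $[q]^N$, the sum $\mathcal I$ of the pairwise mutual informations is continuous. It vanishes exactly on the pairwise independent laws. So there is $\kappa>0$ such that every law is within total variation
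$$\gamma/8+\mathcal I/\kappa\tag{6}$$
of a pairwise independent law. Put $\eta=\kappa\gamma/(8N^2)$, and take $C_1$ from Lemma A.1. Choose $c_0>0$ with $\sqrt{(1+2C_1)c_0/2}\le\gamma/4$.

Suppose the event in the lemma has probability greater than $e^{-c_0n}$. Let $R$ be the joint law conditioned on it. Under $R$, each pair of views has density at most $e^{2c_0n}$ with respect to $\pi\otimes\pi$. Therefore $I_R(V^a;V^b)\le2c_0n$, and the same holds for the rounded views $\hat V^a$. Lemma A.1 gives a variable $Z$ with $H_R(Z)\le2C_1c_0n$ and
$$\frac1n\sum_kI_R(\hat V_k^a;\hat V_k^b\mid Z)\le\eta\quad\text{for all }a\ne b.$$

The input law $P=\prod_kP_k$ is a product, so
$$\sum_k\mathbb E_Z\operatorname{KL}(R_{X_k\mid Z}\,\|\,P_k)\le\operatorname{KL}(R_X\,\|\,P)+I_R(X;Z)\le(1+2C_1)c_0n.$$
By Pinsker's inequality, the total variation between $R_{X_k\mid Z}$ and $P_k$ is at most $\gamma/4$ on average over $k$ and $Z$.

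Fix $k$ and a value of $Z$. Use one maximal coupling to replace $X_k$ by a variable with law $P_k$. Use another to replace $(\hat V_k^a)_a$ by a pairwise independent tuple, as in (6). The resulting joint law is admissible in the definition of $e_N(P_k)$. Since $0\le d\le1$, the expected distortion rises by at most the sum of the two total variations. Averaging over $k$ and $Z$ gives
$$\bar e\le\Big(\bar e-\gamma+\frac\gamma4\Big)+\frac\gamma4+\frac\gamma8+\frac{N^2\eta}\kappa=\bar e-\frac\gamma4,$$
a contradiction. ∎

**Proof of Lemma A.3.** The graph on $M\ge2$ views contains a $(B+1)$-clique with probability at most $M^{B+1}\beta$. By Turán's theorem, the edge probability is at most
$$1-\frac1B+\frac1{M-1}+M^{B+1}\beta.$$
Take $M=\lfloor\beta^{-1/(B+2)}\rfloor$. If this is less than $2$, the claimed bound is trivial. ∎

**Proof of Lemma A.4.** For a nonnegative score, write $s_j=s(V,W_j)$. Then
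$$\log\Big(1+\sum_{j\ge2}e^{s_j-s_1}\Big)\le\log\big(1+(m-1)e^{-s_1}\big)+\sum_{j\ge2}s_j.$$
If $s\ge\lambda\mathbf 1_F$, the loss is therefore at most $a\log m+me^{-\lambda}+m\,\mathbb E_{\pi\otimes\pi}s$. The score $s=\lambda\mathbf 1_F$ proves the first claim.

For the second, identify views with their $\psi$-values, and discard values of probability zero. The symmetric matrix $\sqrt{\pi(v)}\,\mathbf 1_F(v,w)\sqrt{\pi(w)}$ has Frobenius norm at most $\sqrt\beta$. Adding $\sqrt\beta$ times the identity makes it positive semidefinite. Hence
$$s(v,w)=\lambda\Big(\mathbf 1_F(v,w)+\sqrt\beta\,\frac{\mathbf 1\{v=w\}}{\pi(v)}\Big)$$
is a Gram matrix $\langle f(v),f(w)\rangle$. Its mean under $\pi\otimes\pi$ is at most $\lambda(\beta+\sqrt\beta)\le2\lambda\sqrt\beta$. ∎

**Proof of Lemma A.5.** Let $V,W,W'$ be independent with law $\pi$, and let $u,w,w'$ be their label vectors. Given its labels, a view is drawn afresh. So $r=e^{\iota(V,W)}$ depends only on the labels:
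$$r=\frac12r_0+\frac{\mathbf 1\{u=w\}}{2\mu^{\otimes K}(u)},\qquad r_0=\prod_k\big(1+\rho\chi(u_k)\chi(w_k)\big).$$
Write $s=s(V,W)$, and use primes when $W'$ replaces $W$.

The values $|\chi(0)|$ and $|\chi(1)|$ lie between two positive absolute constants. For every fixed $u$, the variable $\log r_0$ is thus a sum of $K$ independent terms, each of size $O(\rho)$ and mean $O(\rho^2)$. Its fourth moment is $O(1)$. Also $\mathbb E[1/r_0]\le(1+2\rho^2)^K\le C$.

*Excess controls score differences.* By (1), the excess is the expected KL divergence from the posterior of $J$ to the softmax. Split the candidates into $\lfloor m/2\rfloor\ge m/3$ disjoint pairs. In the chain rule for KL, keep only the conditional divergences within these pairs. The batch has density $\frac1m\sum_je^{\iota(V,W_j)}$ with respect to $\pi^{\otimes(m+1)}$, so
$$\delta\ge\frac13\,\mathbb E\Big[(r+r')\big(\log(1-a+ae^\Delta)-a\Delta\big)\Big],\qquad a=\frac r{r+r'},\quad\Delta=s-s'-\log\frac r{r'}.$$
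The function $\log(1-a+ae^\Delta)-a\Delta$ is concave in $a$ and vanishes at $0$ and $1$. At $a=\frac12$ it equals $\log\cosh(\Delta/2)\ge\min(1,\Delta^2)/10$. Consequently
$$\mathbb E\big[\min(r,r')\min(1,\Delta^2)\big]\le15\delta.$$
Since $r\ge r_0/2$, Cauchy–Schwarz gives $\mathbb E\min(1,\Delta^2)\le C\sqrt\delta$.

Put $\Delta_0=s-s'-\log(r_0/r_0')$. It equals $\Delta$ unless $u\in\{w,w'\}$, an event of probability at most $2(2-\sqrt2)^K\le2e^{-K/2}$. Thus
$$\mathbb E\min(1,\Delta_0^2)\le C\xi.\tag{7}$$

*(i)* Let $\varsigma$ be the logistic function, and define
$$G_k=\mathbb E[\chi(w_k)\,\varsigma(s-s')\mid V],\qquad G_k^0=\mathbb E[\chi(w_k)\,\varsigma(\log(r_0/r_0'))\mid V].$$
Each $G_k$ is a function of $f(V)$. The variables $\chi(w_k)$ are orthonormal, so Bessel's inequality and (7) give $\sum_k\mathbb E(G_k-G_k^0)^2\le C\xi$.

Changing $w_k$ from $0$ to $1$ changes $\log r_0$ by an amount with the sign of $\chi(u_k)$ and size at least $c\rho$. The remaining terms of $\log(r_0/r_0')$ do not involve $w_k$. By Chebyshev's inequality, their sum lies in a fixed bounded interval with probability at least $\frac12$. On bounded intervals, the derivative of $\varsigma$ is bounded away from zero. So $G_k^0$ has the sign of $\chi(u_k)$, and $|G_k^0|\ge c\rho$. Predicting $u_k$ from the sign of $G_k$ therefore has average error at most $C\xi/(K\rho^2)=C\xi$.

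*(ii)* We may assume $\xi\le1$, since otherwise $\ell_k=0$ suffices. We have $\mathbb E\Delta_0^4\le C\Lambda^4$. Splitting at $|\Delta_0|=1$, and using (7) with Cauchy–Schwarz, gives $\mathbb E\Delta_0^2\le C\Lambda^2\sqrt\xi$.

Expand in the orthonormal basis $\{1,\chi\}$:
$$\log\big(1+\rho\chi(u_k)\chi(w_k)\big)=b_0+b_1\chi(u_k)+b_1\chi(w_k)+b_2\chi(u_k)\chi(w_k),\qquad b_2=\rho+O(\rho^2).$$
With $\alpha_k=\mathbb E[\chi(w_k)f(W)]$, it follows that
$$\mathbb E[\chi(w_k)\Delta_0\mid V]=\langle f(V),\alpha_k\rangle-b_1-b_2\chi(u_k).$$
Set $\ell_k(z)=(\langle z,\alpha_k\rangle-b_1)/b_2$. Bessel's inequality and $Kb_2^2\ge\frac14$ give the claim.

*(iii)* The score is $s=\rho\sum_k\chi(u_k)\chi(w_k)$. For every fixed $u$, its fourth moment and $\mathbb Ee^s$ are $O(1)$ on negative pairs. If the anchor and the positive have the same mode, their score is at least $c\sqrt K$. The conditional loss is then at most $Cme^{-c\sqrt K}$.

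If their modes differ, their labels have law $\nu^{\otimes K}$, for which $\log r_0$ is an optimal score. The difference $s-\log r_0$ is a sum of $K$ independent terms of size $O(\rho^2)$. Its means under $\nu^{\otimes K}$ and $\mu^{\otimes2K}$ differ by $O(K\rho^3)=O(\rho)$. So, under both laws, it is within $O(\rho)$ in $L^1$ of the same constant.

The loss is invariant under a common shift and is 1-Lipschitz in each logit. The conditional loss is therefore within $O(m\rho)$ of the conditional optimum. Finally, revealing whether the modes agree can only lower $H(J\mid\mathcal B)$. Hence the excess is $O(m\rho)$. ∎
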